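# Cycle motifs from chance spike coincidences in large networks with balanced plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

When spike timing-dependent plasticity (STDP) is balanced, chance coincidences between spikes have no average effect on a synapse. We ask what network structure they leave behind, and whether that structure identifies the plasticity rule.

We study weakly coupled linear Poisson neurons with equal firing rates on a dense Erdős–Rényi graph. Plasticity is additive and exactly balanced, with hard bounds and a small step size $\eta$. We prove that the long-term strength of every cycle motif on $k$ neurons is, at order $\eta^{k-2}$, an explicit moment of the Fourier transform of the STDP window. The network must have at least $\eta^{-\alpha}$ neurons, with $\alpha>4/3$ for triangles and $\alpha>4(k-2)$ for longer cycles. For exponential windows with potentiation narrower than depression, feedforward triangles are promoted and recurrent triangles are suppressed, in a ratio fixed by the two time constants.

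We then solve the inverse problem for a class of windows that includes the exponential window shifted by any nonzero delay. For these, the limiting motif strengths determine the whole window among all bounded, balanced, exponentially decaying windows, up to dilation and reversal of time. The unshifted exponential window is an exception: infinitely many other windows share all of its limiting cycle strengths.

## Author Summary

Two unrelated neurons sometimes fire close together by accident, and each such accident changes the synapse between them. These changes are usually treated as noise. However, all the synapses of a neuron see the same spike train, so the accidents are related to one another. We show, in a model of a large network, that they produce a small and permanent bias in the weights around closed cycles of neurons. For a class of plasticity rules, this bias is enough to recover the shape of the rule from the wiring alone.

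## Introduction

Small groups of cortical neurons are wired in patterns that differ from chance [1,2]. Ocker, Litwin-Kumar and Doiron [3] developed a theory of how STDP shapes such motifs during spontaneous activity. They divided the drift of a synapse into contributions from chance coincidences, forward connections, backward connections and common input. A balanced rule removes the first contribution. The others are of order $1/N$, and lead to closed equations for two-synapse motifs if higher-order correlations between weights are neglected. In that theory, an unstructured network remains unstructured to leading order.

The drift has since been expanded to all orders in the network interactions [4], and its tendency to remove loops has also been studied [5]. Fluctuations about the drift were analyzed for the inputs to a single neuron in [6], and rigorous averaging results are available for a single synapse [7]. A recent mean-field theory allows finite synaptic jumps and follows the incoming weights of a typical neuron [8]. These works do not calculate the correlations that fluctuations create around a cycle of synapses.

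Two earlier results suggest that such correlations matter. Ren et al. [9] simulated STDP under repeated segments of Poisson input. They found an excess of feedforward triangles and attributed it to correlations within the finite segments. In probability theory, Bubeck et al. [10] used centered triangle counts to detect the dependence between inner products of independent high-dimensional vectors. Our starting point is that spike trains act as such vectors, with the STDP window as a nonsymmetric bilinear form.

Here we calculate all cycle motifs in a recurrent spiking network, keeping the individual spikes and the hard bounds on the weights. No repeated input or moment closure is needed. We then ask whether the motifs determine the rule. Learning rules have been inferred from changes in firing-rate distributions [11]; the data we use are the weights at a single time.

## Results

We first describe the network and give its motif strengths. We then examine triangles under the exponential rule, and turn to the inverse problem. Last, we consider other spike trains and a weight-dependent rule. All proofs are in Methods.

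### A plastic network with finite synaptic steps

The adjacency matrix $W^0$ has zero diagonal and independent off-diagonal entries, equal to one with fixed probability $p_0\in(0,1]$. The synapse from $j$ to $i$ has weight $w_{ij}\in[0,1]$ and efficacy $W_{ij}=gW^0_{ij}w_{ij}/K_i$. Here $K_i$ is the in-degree of $i$, and $0\le g<1$. The counting process $y_i$ of the spikes of neuron $i$ has intensity

$$\lambda_i(t)=r+\sum_j\int_0^{t-}J(t-s)\,W_{ij}(s-)\,\big(dy_j(s)-r\,ds\big).\tag{1}$$

The filter $J\ge0$ is bounded, decays exponentially and has integral one. The subtracted term is a tonic inhibition that holds the mean rates at $r>0$; equal rates are also assumed in the motif theory of [3]. Note that $\lambda_i\ge(1-g)r$. Before time zero the spike trains are independent Poisson processes of rate $r$. The initial weights are arbitrary.

We call a real window $L\ne0$ **admissible** if

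$$|L(s)|\le Ce^{-c|s|}\quad\text{for some }C,c>0,\qquad \int L(s)\,ds=0 .$$

Each spike pair contributes $\eta L(t_{\rm post}-t_{\rm pre})$ to the weight, at the time of its later spike. After each spike the weight is clipped to $[0,1]$. Thus $\eta$ measures a step relative to the maximum weight, a ratio that is also independent of $N$ in [3].

We observe the weights through a Lipschitz function $\varphi$, which can be the weight itself or a soft threshold. Let $\bar p$ be the average of $\varphi(w_{ij})$ over existing synapses, and put

$$x_{ij}=W^0_{ij}\big(\varphi(w_{ij})-\bar p\big)/p_0 .$$

A **cycle motif** is a polygon on $k\ge3$ neurons with a direction chosen for each side. Its strength is

$$q=\frac1{N^k}\sum_{i_1,\dots,i_k\text{ distinct}}\ \prod_{n=1}^k x^{\pm}_{i_ni_{n+1}},\qquad i_{k+1}=i_1,$$

where $x^+=x$ and $x^-=x^{\mathsf T}$. The motif has type $(a,b)$ if $a$ of the signs are $+$ and $b$ are $-$. The recurrent triangle has type $(3,0)$ and the feedforward triangle has type $(2,1)$.

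The convergent, divergent and chain strengths are the averages over $i,j,l$ of $x_{ij}x_{il}$, $x_{il}x_{jl}$ and $x_{ij}x_{jl}$.

### Cycle motifs are moments of the STDP window

Let $\hat L(\omega)=\int L(s)e^{-i\omega s}ds$. We call $\omega\mapsto\hat L(\omega)$ the Nyquist curve of the window. Its moments are the real numbers

$$m_{ab}=\frac1{2\pi}\int\hat L(\omega)^a\,\overline{\hat L(\omega)}^{\,b}\,d\omega .$$

In particular $m_{11}=\int L^2$. Set

$$\sigma^2=\eta^2r^2m_{11},\qquad U=\log^2(1/\eta),\qquad T=U/\sigma^2 .$$

Let $P_u$ be the semigroup of standard Brownian motion reflected in $[0,1]$, and define

$$\chi(u)=P_u\varphi(1)-P_u\varphi(0),\qquad c_k=\int_0^\infty\chi(u)^k\,du .$$

If $\varphi$ is nondecreasing and not constant, then $c_k>0$. For $\varphi(w)=w$ we have $\chi(u)=\sum_{n\text{ odd}}8(\pi n)^{-2}e^{-\pi^2n^2u/2}$ and $c_3\approx0.04$.

**Theorem 1.** *Let $L$ be admissible. Let $\eta\to0$ with $N\ge\eta^{-\alpha}$, and observe the network at any deterministic time $t(\eta)\ge T$.*

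*(a) Fix a cycle motif of type $(a,b)$ on $k=a+b$ neurons. Suppose that $\alpha>4/3$ if $k=3$, or that $\alpha>4(k-2)$ if $k\ge4$. Then*

$$\frac{q}{(\eta r)^{k-2}}\longrightarrow c_k\,\frac{m_{ab}}{m_{11}}\qquad\text{in probability.}\tag{2}$$

*(b) If $\alpha>2$, the convergent, divergent and chain strengths are $o(\eta)$ in probability. If $\alpha\ge4$, they are $O(\eta^{2-\nu})$ in probability for every $\nu>0$.*

The limit does not depend on the coupling, the synaptic filter, the connection probability or the initial weights. The bounds and the readout enter only through $c_k$, which is the same for all orientations of a polygon. Since the observation time can be arbitrarily late, the structure is not a transient.

Triangles are of order $\eta$, while for $\alpha\ge4$ the convergent, divergent and chain motifs are of order at most about $\eta^2$. A closure that neglects third-order correlations therefore discards the larger effect in this regime.

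### Exponential windows promote feedforward triangles

The balanced window of [3] is

$$L(s)=\begin{cases}(F/\tau_+)\,e^{-s/\tau_+},&s>0,\\ -(F/\tau_-)\,e^{s/\tau_-},&s<0,\end{cases}\qquad F>0.\tag{3}$$

**Corollary 2.** *For this window, put $\kappa=(\tau_--\tau_+)/(\tau_-+\tau_+)$. Under the assumptions of Theorem 1 with $\alpha>4/3$, the feedforward and recurrent triangles satisfy*

$$\frac{q^{\rm ff}}{\eta rF}\to\frac{c_3\,\kappa}2,\qquad \frac{q^{\rm rec}}{\eta rF}\to-\frac{3c_3\,\kappa(1-\kappa^2)}2\qquad\text{in probability.}$$

Suppose that $\varphi$ is increasing and that potentiation is narrower than depression. Then feedforward triangles are promoted and recurrent ones are suppressed, in the limiting ratio

$$q^{\rm rec}/q^{\rm ff}=-\frac{12\,\tau_+\tau_-}{(\tau_++\tau_-)^2}.$$

Both signs reverse when $\tau_+>\tau_-$, although the rule is still Hebbian. These conclusions hold even for $g=0$, when no neuron influences any other.

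### Motifs determine the window

Eq. (2) is unchanged if $L(s)$ is replaced by $\rho L(\pm\rho s)$ with $\rho>0$. We now ask whether anything else is lost.

Call a Nyquist curve **simple** if $\hat L'$ never vanishes and only countably many frequencies share their value of $\hat L$ with another frequency.

**Theorem 3.** *Let $L$ and $\tilde L$ be admissible windows with the same values of $m_{ab}/m_{11}$ for all $a+b\ge3$. Suppose that the Nyquist curve of $L$ is simple, and that one of the following holds:*

1. *that curve has infinite length;*
2. *the Fourier transform of $\tilde L$ has no real zero other than $0$.*

*Then $\tilde L(s)=\rho L(\pm\rho s)$ almost everywhere, for some $\rho>0$ and one choice of sign.*

Condition 1 places no further restriction on the competing window $\tilde L$. If $\eta r$ is unknown, the amplitude of the window is the only additional ambiguity.

**Theorem 4.** *Let $L$ be the exponential window (3).*

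*(a) For every $d\ne0$, the shifted window $L(s-d)$ has a simple Nyquist curve of infinite length. Its limiting cycle strengths therefore determine it among all admissible windows, up to dilation and reversal of time.*

*(b) The unshifted window belongs to a one-parameter family of admissible windows that have identical moments $m_{ab}$. No two of them are related by dilation or reversal.*

The reason for the exception is geometric. The Nyquist curve of (3) runs twice along an arc of a circle, and the moments cannot tell how frequencies are divided between the two passes. A delay separates the passes.

### Other spike trains and weight-dependent plasticity

The mechanism does not require Poisson firing or a finely tuned balance. The next two results concern independent neurons. In both, $q$ denotes the expected product of the centered weights around one cycle of type $(a,b)$, with $k=a+b\ge3$.

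**Proposition 5.** *Let the neurons fire as independent copies of a stationary point process. Assume that its autocovariance is $r\delta$ plus an integrable function, and let $C^0(\omega)$ be its power spectrum. Let $w_{ij}$ be the sum of $\eta L(t_{\rm post}-t_{\rm pre})$ over spike pairs in $[0,S]$, with $L$ admissible and no bounds. As $S\to\infty$,*

$$\frac q{\eta^kS}\to\frac1{2\pi}\int\hat L^a\,\overline{\hat L}^{\,b}\,(C^0)^k\,d\omega .$$

For such neurons the motifs record the product $\hat L\,C^0$.

Next let $L$ be bounded and exponentially decaying, with $L\ge0$ for $s>0$ and $L\le0$ for $s<0$. Its lobes may have any areas $F_+,F_->0$. In the multiplicative rule, potentiation is multiplied by $1-w$ and depression by $w$, and weights are again clipped to $[0,1]$. Put

$$w_*=\frac{F_+}{F_++F_-},\qquad \Lambda=\eta r^2(F_++F_-).$$

The effective window $L_*$ equals $(1-w_*)L$ for $s>0$ and $w_*L$ for $s<0$. It is automatically balanced.

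**Proposition 6.** *For independent Poisson neurons of rate $r$ under the multiplicative rule, the stationary weights satisfy*

$$\frac{q}{(\operatorname{Var}w)^{k/2}}=\Lambda^{k/2-1}\left(\frac{2^{k/2}}k\,\frac{m_{ab}(L_*)}{m_{11}(L_*)^{k/2}}+o(1)\right)\qquad(\eta\to0).$$

Normalized triangle correlations are now of order $\sqrt\eta$. For exponential lobes with any amplitudes, $L_*$ has the form (3), so the signs and ratio found above still apply.

## Discussion

### Drift and chance as sources of structure

The drift studied in [3,4] changes weights over times of order $N/\eta$. Chance coincidences randomize them over times of order $1/\eta^2$. This comparison suggests that drift dominates when $N\eta\ll1$, and that Eq. (2) describes triangles when $N\eta\gg1$. We have proved the second statement only for $\alpha>4/3$, and we do not expect our exponents to be sharp. The two theories describe different regimes of the same kind of network.

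### Reading plasticity from connectivity

The effects are small. Take $r=10$ Hz, $\tau_+=15$ ms, $\tau_-=30$ ms, equal lobe areas and a peak step of 1%. The leading-order formulas give a normalized recurrent-triangle correlation of about $-10^{-3}$ for the additive rule and $-10^{-2}$ for the multiplicative rule. Chance coincidences therefore cannot account for the large motif excesses reported in [1,2]. They are a baseline that should be considered when very many triangles are counted.

Theorem 3 is a uniqueness result that uses cycles of every length. It does not give the accuracy of a reconstruction from finitely many motifs. We have also excluded correlated external input, which would contribute motifs of its own.

## Methods

### Conventions

We write $Y\prec z$ if $\|Y\|_p\le C_{p,\nu}\,\eta^{-\nu}z$ for all $p<\infty$ and $\nu>0$. Constants are uniform in $N$, in time and in the neuron labels. A quantity is *negligible* if it is $\prec\eta^n$ for every $n$. Note that $U\prec1$, and that $e^{-cU}$ is negligible.

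Stochastic integrals are estimated with the Burkholder–Rosenthal inequality. For a compensated Poisson process $M$, predictable $h$ and $p\ge2$, it gives

$$\Big\|\sup_s\Big|\int_0^sh\,dM\Big|\Big\|_p\le C\Big(\int\|h\|_p^2\,dt\Big)^{1/2}+C\Big(\int\|h\|_p^p\,dt\Big)^{1/p}.$$

We also use the following estimate. If $Y_t$ is adapted and $E[Y_t\mid\mathcal F_{t-U}]=0$, then

$$\Big\|\sup_s\Big|\int_0^sY_t\,dt\Big|\Big\|_p\le C\Big(U\int\|Y_t\|_p^2\,dt\Big)^{1/2}.\tag{4}$$

To see this, apply Burkholder's inequality to each sequence $(Y_{t+nU})_n$ and integrate over $t\in[0,U)$.

A square-integrable function $G(y,y')$ of two independent spike trains is the kernel of an operator on $L^2$ of one spike train. We denote its Schatten norms by $|G|_k$ and its operator norm by $|G|_\infty$. Then

$$|G|_2=\|G\|_2,\qquad |G|_k\le|G|_2^{2/k}\,|G|_\infty^{1-2/k}.\tag{5}$$

For independent neurons, the expected product of $G$ around a cycle is $\operatorname{tr}(G^\pm\cdots G^\pm)$, where $G^+=G$ and $G^-=G^{\mathsf T}$. Traces of products are controlled by Hölder's inequality for Schatten norms. This way of comparing traces is standard for Toeplitz forms [12].

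### Learning dynamics of one synapse

Let $y$ and $y'$ be the post- and presynaptic trains. Put $dM=dy-r\,dt$ and $dM'=dy'-r\,dt$. For $s>0$ write $L_\pm(s)=L(\pm s)$, and let $F=\int L_+=-\int L_-$. The centered traces are

$$\zeta'(t)=\int_{-\infty}^{t-}L_+(t-s)\,dM'(s),\qquad \zeta(t)=\int_{-\infty}^{t-}L_-(t-s)\,dM(s).$$

Before clipping, the increment of the weight is

$$dX=\eta(rF+\zeta')\,dy+\eta(-rF+\zeta)\,dy'.$$

Expanding gives the pathwise identity

$$dX=dZ+\eta\,dB,\qquad dZ=\eta(\zeta'\,dM+\zeta\,dM'),\tag{6}$$

where, with $\bar L_\pm(s)=\int_s^\infty L_\pm$,

$$B(t)=-r\int_{-\infty}^t\bar L_-(t-s)\,dM(s)-r\int_{-\infty}^t\bar L_+(t-s)\,dM'(s).$$

Until we return to the network, $y$ and $y'$ are independent Poisson processes, and $w(t)=1/2$ for $t\le0$. Then $Z$ is a martingale with

$$d\langle Z\rangle=\eta^2r(\zeta^2+\zeta'^2)\,dt,$$

whose mean is $\sigma^2dt$.

Let $H$ be one plus the supremum over $t\in[0,T]$ of $\sum_{s\le t}e^{-c(t-s)}$, where the sum runs over both trains. Spike counts in unit intervals have bounded moments, so $H\prec1$. The traces, $B$ and the spike count in any unit interval are at most $CH$. All jumps of $X$, $Z$ and $w$ are at most $C\eta H$.

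For bounded predictable $\theta$ and $S\le T$, define the iterated stochastic integral

$$Q_S[\theta]=\eta\iint_{[0,S]^2}\theta_{\min(s,t)}\,L(t-s)\,dM(t)\,dM'(s).$$

Both $Q_S[\theta]$ and each $\theta_t$ are kernels in $(y,y')$.

**Lemma 7.** *We have*

$$|Q_S[\theta]|_2^2\le\sigma^2\int_0^SE\theta_t^2\,dt,\qquad |Q_S[\theta]|_\infty\le\eta r\|L\|_1\sup_t|\theta_t|_\infty .$$

*Proof.* The first bound is the Itô isometry, applied twice.

For the second, take unit vectors $\Phi(y)$ and $\Phi'(y')$. By predictable representation,

$$\Phi=E[\Phi\mid\mathcal F_0]+\int_0^\infty\mu_t(y)\,dM(t),\qquad r\int\|\mu_t\|_2^2\,dt\le1 .$$

The same holds for $\Phi'$, with an integrand $\mu'_s(y')$.

Consider the part of $Q_S$ with $s<t$. Condition on all of $y'$ and apply the isometry to $M$. Then, for each $t$, condition on all of $y$ and apply it to $M'$. The contribution to $E[\Phi\Phi'Q_S]$ is

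$$\eta r^2\iint_{s<t}L(t-s)\,E\big[\mu_t(y)\,\theta_s(y,y')\,\mu'_s(y')\big]\,ds\,dt .$$

The expectation is at most $|\theta_s|_\infty\|\mu_t\|_2\|\mu'_s\|_2$ in absolute value. Young's inequality now gives the bound with $\|L_+\|_1$. The part with $t<s$ is treated in the same way and contributes $\|L_-\|_1$. ∎

**Lemma 8.** *Let $\psi$ be 1-Lipschitz on $[0,1]$, and let $0\le S\le T$. Put $u(t)=\sigma^2(S-t)+\eta^2$ and $\theta_t=(P_{u(t)}\psi)'(w(t-))$. Then*

$$\psi(w(S))-\int_0^1\psi-Q_S[\theta]\ \prec\ \eta+e^{-\sigma^2S}.\tag{7}$$

*In particular, $\big|\psi(w(S))-\int_0^1\psi\big|_\infty\prec\eta+e^{-\sigma^2S}$.*

*Proof.* Extend $\psi$ to an even function of period two, and let $f(t,x)=P_{u(t)}\psi(x)$. Then $f_t=-\sigma^2f_{xx}/2$, and $f_x$ vanishes at $x=0$ and $x=1$. Heat kernel estimates give

$$|\partial_x^nf|\le C_n\,u^{-(n-1)/2}e^{-u}\quad(n\ge1),\qquad\text{while}\qquad\int_0^Su^{-1}e^{-u}\,dt\prec\eta^{-2}.\tag{8}$$

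Write $dw=dX+d\ell^0-d\ell^1$, where $\ell^0$ and $\ell^1$ record the clipping at the two bounds, and put $\ell=\ell^0+\ell^1$. By (6), the process $v=w-\eta B$ satisfies $dv=dZ+d\ell^0-d\ell^1$.

Apply the change-of-variables formula to $f(t,v(t))$, expanding each jump to second order. Whenever $\ell$ jumps, $v(t-)$ lies within $C\eta H$ of a bound, so $|f_x|\le C\eta H\sup|f_{xx}|$ at that time. Also, $(\Delta v)^2=(\Delta Z)^2+O(\eta H\,\Delta\ell)$. Hence

$$f(S,v(S))-f(0,v(0))=\int_0^Sf_x(t,v(t-))\,dZ+E_1+E_2+E_3,$$

where

$$|E_1|\le C\eta H\int u^{-1/2}e^{-u}\,d\ell,\qquad |E_2|\le C\eta^3H^3\sum_{\rm spikes}u^{-1}e^{-u},$$

$$E_3=\frac12\int f_{xx}(t,v(t-))\,\big(d[Z]-\sigma^2dt\big).$$

We show that each error is $\prec\eta$. For $E_2$ this follows from (8).

*The term $E_1$.* On an interval of length $h/\sigma^2$, with $\eta^2\le h\le1$, Eq. (6) shows that the oscillation of $X$ is $\prec\sqrt h$. If the oscillation on an interval is less than one, then $w$ touches at most one bound there, and $\ell$ increases by at most that oscillation.

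Fix a small $\nu>0$, and cut the interval into $O(\eta^{-\nu})$ pieces of length at most $\eta^\nu/\sigma^2$. Outside an event of negligible probability, every piece has oscillation less than one. On the exceptional event we use $\ell(S)\le C\eta H^2(T+1)$. Since $\nu$ is arbitrary, the increase of $\ell$ on the interval is $\prec\sqrt h$. Summing over dyadic ranges of $u\le1$ and unit ranges of $u\ge1$ gives $E_1\prec\eta$.

*The term $E_3$.* We have $d[Z]-d\langle Z\rangle=\eta^2(\zeta'^2dM+\zeta^2dM')$. By (8), this martingale contributes $\prec\eta$.

The remaining part is $\frac12\int f_{xx}\,\xi_t\,dt$, where

$$\xi_t=\eta^2r(\zeta^2+\zeta'^2)-\sigma^2\prec\eta^2 .$$

Since $v(t-)-w(t-U)\prec\eta$, replacing the argument of $f_{xx}$ by $w(t-U)$ costs $\prec\eta^3\int u^{-1}e^{-u}dt\prec\eta$. The conditional mean $E[\xi_t\mid\mathcal F_{t-U}]$ is negligible. After subtracting it, (4) and (8) give $E_3\prec\eta$.

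*The main term.* For $U\le t\le S$, the bounds on the derivatives of $f$ give

$$\sup_{t-U\le s\le t}\big|f_x(t,v(t-))-\theta_s\big|\prec\eta\,u(t)^{-1/2}e^{-u(t)} .$$

Spikes more than $U$ before $t$ contribute negligibly to the traces. We may therefore replace $f_x\,\zeta'(t)$ by $\int_0^{t-}\theta_sL_+(t-s)\,dM'(s)$, and make the corresponding replacement for $\zeta$. The error is a martingale of size

$$\prec\eta^2\Big(\int u^{-1}e^{-u}dt\Big)^{1/2}\prec\eta .$$

Times $t\le U$ contribute $\prec\eta$ directly. The replacements turn the main term into $Q_S[\theta]$.

Finally, $f(S,v(S))-\psi(w(S))\prec\eta$ and $f(0,v(0))=\int_0^1\psi+O(e^{-\sigma^2S})$. This proves (7). The operator bound follows from Lemma 7, because $|\theta_t|\le C$ and the operator norm of the error is at most its $L^2$ norm. ∎

### Cycles of independent neurons

Let $G(y,y')=\varphi(w(T))-E\varphi(w(T))$.

**Lemma 9.** *We have $|G|_\infty\prec\eta$. For a cycle of type $(a,b)$ with $k=a+b\ge3$,*

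$$\operatorname{tr}(G^\pm\cdots G^\pm)=(\eta r)^{k-2}c_k\,\frac{m_{ab}}{m_{11}}+o(\eta^{k-2}).$$

*Proof.* Apply Lemma 8 to $\varphi$ with $S=T$. Since $Q_T[\theta]$ has mean zero, we obtain $G-Q_T[\theta]\prec\eta$. Lemma 7 then gives the operator bound.

Put $\vartheta_t=\chi(u(t))$. This is the integral of $(P_{u(t)}\varphi)'$ over $[0,1]$, and the Lipschitz constant of that function is at most $Cu^{-1/2}e^{-u}$. Applying Lemma 8 to it at time $t$ gives

$$|\theta_t-\vartheta_t|_\infty\prec u^{-1/2}e^{-u}\big(\eta+e^{-\sigma^2t}\big).$$

Since $u+\sigma^2t\ge U$, this is $\prec\eta^{1/2}$ whenever $u\ge\eta$.

Split $Q_T[\theta-\vartheta]$ into two parts, according to the value of $u$ in the integrand. Using $|\theta_t|,|\vartheta_t|\le Ce^{-u}$, Lemma 7 gives the following bounds.

- The part with $u\ge\eta$ has Hilbert–Schmidt norm $O(1)$ and operator norm $\prec\eta^{3/2}$.
- The part with $u<\eta$ has Hilbert–Schmidt norm $O(\eta^{1/2})$ and operator norm $O(\eta)$.

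By (5),

$$|G-Q_T[\vartheta]|_k=o(\eta^{1-2/k}),\qquad |Q_T[\vartheta]|_k=O(\eta^{1-2/k}).$$

Hölder's inequality now lets us replace $G$ by $Q_T[\vartheta]$ in the trace, with error $o(\eta^{k-2})$.

The function $\vartheta$ is deterministic, and $h\mapsto r^{-1/2}\int h\,dM$ is an isometry. The new trace therefore equals

$$(\eta r)^k\int_{[0,T]^k}\prod_{n=1}^k\vartheta_{\min(t_n,t_{n+1})}\,L\big(\pm(t_n-t_{n+1})\big)\,dt_1\cdots dt_k .\tag{9}$$

Change variables to $u=\sigma^2(T-t_1)$ and $k-1$ successive lags. The integrand is dominated by $Ce^{-u}$ times a product of $|L|$ over those lags. By dominated convergence, $\sigma^2$ times the integral tends to $c_k$ times the value at zero of the convolution of the $k$ functions $L(\pm\,\cdot)$. By Fourier inversion, that value is $m_{ab}$. ∎

The derivative of $P_u\varphi$ solves the heat equation with absorbing boundaries. Thus $\chi>0$ when $\varphi$ is nondecreasing and not constant, as stated in Results.

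### Recurrent interactions

We use the usual coupling of a Hawkes network to Poisson processes (see [13]). Obtain $y_i$ by thinning a planar Poisson measure at height $\lambda_i$, and obtain $y_i^\circ$ by thinning the same measure at height $r$. The trains $y_i^\circ$ are independent of one another and of $W^0$. The network is dominated by a subcritical Hawkes process with fixed weights, so it does not explode and its moments are locally bounded.

Shift time so that the observation is at $T$. Let $w^\circ_{ij}$ be driven by $(y_i^\circ,y_j^\circ)$ and start from $1/2$ at time zero. With probability tending to one, every in-degree is at least $Np_0/2$. We condition on such an adjacency matrix. Then $W_{ij}\le C/N$, and the row sums of $W$ are at most $g$.

**Lemma 10.** *For every $n$ and $\nu>0$, each synapse satisfies*

$$\|w_{ij}(T)-w^\circ_{ij}(T)\|_2\le C\eta^{-\nu}\delta,\qquad \delta=N^{-1/4}+(\eta N)^{-1}+\eta^n .$$

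*Proof.* Put $e_i=\lambda_i-r$ and $d\tilde y_i=dy_i-\lambda_i\,dt$. In vector notation, Eq. (1) reads

$$e=J*\big(W(d\tilde y+e\,dt)\big).\tag{10}$$

Let $z$ be the supremum of $\|e_i(s)\|_p$ over neurons and over times up to $t$. The martingales $\tilde y_j$ have no common jumps, so Burkholder–Rosenthal gives

$$z\le gz+CN^{-1/2}(1+z)^{1/2}.$$

Hence $\|e_i(t)\|_p\le C_pN^{-1/2}$ uniformly in time. It follows that $H\prec1$ for the coupled trains as well, and that a weight changes by $\prec\eta$ during a time $U$.

Spikes belonging to only one of $y_i$ and $y_i^\circ$ have intensity $|e_i|$. Their number in a unit interval therefore has $L^2$ norm $O(N^{-1/4})$. The same bound holds for the suprema of $|\zeta-\zeta^\circ|$ and $|B-B^\circ|$ on a unit interval. Summing squares over unit intervals gives

$$\eta\,\big\|\sup_{[0,T]}|B-B^\circ|\big\|_2\le C\eta\sqrt T\,N^{-1/4}\prec N^{-1/4}.$$

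The two terms of $Z$ in (6) are treated alike. For the first, the difference between the two systems is

$$\eta\int\big(\zeta'\,d\tilde y_i-\zeta'^\circ\,dM_i^\circ\big)+\eta\int\zeta'e_i\,dt .\tag{11}$$

The first integral is a martingale. Its expected quadratic variation per unit time is at most

$$C\eta^2E\Big[(\zeta'-\zeta'^\circ)^2+\big(\zeta'^2+(\zeta'^\circ)^2\big)|e_i|\Big]\le C\eta^2N^{-1/2}.$$

Its supremum therefore has $L^2$ norm $\prec N^{-1/4}$.

For the second integral, fix $t\ge U$ and put $t_0=t-U$. Define the resolvent with frozen weights,

$$R=\sum_{l\ge1}W(t_0)^l\,J^{*l}.$$

Choose $c>0$ so small that $g\int e^{cs}J(s)\,ds<1$. Then $0\le R_{ij}(s)\le Ce^{-cs}/N$.

On $[t_0,t]$, let $\hat e(s)=\int_{t_0}^{s-}R(s-s')\,d\tilde y(s')$. This solves (10), started at $t_0$ with weights $W(t_0)$. The difference $e-\hat e$ solves the same linear Volterra equation with two forcing terms:

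- Times before $t_0$ give a forcing $\prec e^{-c(s-t_0)}N^{-1/2}$.
- The changes $W_{il}(s)-W_{il}(t_0)\prec\eta/N$ give a forcing $\prec\eta N^{-1/2}$, through both $d\tilde y$ and $e\,ds$.

Convolving with $R$ shows that $e_i(t)-\hat e_i(t)\prec\eta N^{-1/2}$.

Similarly, put $\hat\zeta(t)=\int_{t_0}^{t-}L_+(t-s)\,d\tilde y_j(s)$. Then $\zeta'(t)-\hat\zeta(t)\prec N^{-1/2}+\eta$. Thus

$$\zeta'e_i-\hat\zeta\hat e_i\prec N^{-1}+\eta N^{-1/2},\qquad \hat\zeta\hat e_i\prec N^{-1/2}.$$

Only the spikes of neuron $j$ contribute to the conditional mean of this product:

$$E[\hat\zeta\hat e_i\mid\mathcal F_{t_0}]=\int_{t_0}^tR_{ij}(t-s)\,L_+(t-s)\,E[\lambda_j(s)\mid\mathcal F_{t_0}]\,ds\prec N^{-1}.$$

Subtract the conditional mean and apply (4). Times $t\le U$ are bounded directly. The supremum of the second integral in (11) is

$$\prec\eta T\big(N^{-1}+\eta N^{-1/2}\big)+\eta\sqrt T\,N^{-1/2}\prec(\eta N)^{-1}+N^{-1/2}.$$

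We have shown that the unclipped increments of $X$ and $X^\circ$ differ by at most $C\eta^{-\nu}\delta$ in $L^2$, in the supremum norm on $[0,T]$. Clipping is the Skorokhod map on $[0,1]$, which is Lipschitz in that norm on paths with jumps [14].

It remains to compare different initial weights under the same drive $X^\circ$. The solutions preserve their order. They all merge once $X^\circ$ has an increment of absolute value greater than one.

Divide $[0,T]$ into blocks of length $16/\sigma^2$. Up to an error $\prec\eta$, the increment on a block is the integral of $\eta L(t-s)\,dM\,dM'$ over pairs inside that block. These integrals are independent, with variance tending to 16 and bounded fourth moments. By the Paley–Zygmund inequality, each exceeds 2 in absolute value with probability bounded below. There are $\lfloor U/16\rfloor$ blocks, so the probability that the solutions fail to merge is negligible. ∎

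### Proof of Theorem 1

Put $x^\circ_{ij}=W^0_{ij}\,G(y_i^\circ,y_j^\circ)/p_0$, and let $q^\circ$ be the corresponding motif strength. Write $\mathbf x=x/N$ and $\mathbf x^\circ=x^\circ/N$. The entries of $x$ and $x^\circ$ are bounded.

The empirical mean of $x^\circ$ is $O(N^{-1/2})$ in probability. Lemma 10 therefore gives

$$|\mathbf x-\mathbf x^\circ|_2=O(\eta^{-\nu}\delta)\qquad\text{in probability}.\tag{12}$$

We take $n$ large and $\nu$ small.

The sides of a polygon involve distinct pairs of neurons. Hence

$$Eq^\circ=\big(1+O(1/N)\big)\operatorname{tr}(G^\pm\cdots G^\pm),$$

which is given by Lemma 9. Polygons with no common neuron are independent, so $\operatorname{Var}q^\circ=O(1/N)$.

*Longer cycles.* Replacing one factor at a time gives $|q-q^\circ|\le C|\mathbf x-\mathbf x^\circ|_2$. If $\alpha>4(k-2)$, both this error and $N^{-1/2}$ are $o(\eta^{k-2})$. This proves (2).

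*Triangles.* Since the diagonals vanish, $q=\operatorname{tr}(\mathbf x^\pm\mathbf x^\pm\mathbf x^\pm)$. Separating terms with repeated indices gives

$$E|\mathbf x^\circ|_4^4\le|G|_4^4+C/N\prec\eta^2+N^{-1}.$$

Use (12) and Hölder's inequality with exponents $2,4,4$. Up to an arbitrarily small negative power of $\eta$, the difference $q-q^\circ$ is of order

$$\delta\,\big(\eta+N^{-1/2}+\delta^2\big)$$

in probability. This is $o(\eta)$ when $\alpha>4/3$.

We also need a better variance bound. Condition a triangle product on the spike train of one of its neurons. The result is a bilinear form of $G$ or $G^{\mathsf T}$ in two bounded functions, so it is at most $C|G|_\infty\prec\eta$. Pairs of triangles with exactly one common neuron therefore contribute $\prec\eta^2/N$ to the variance. Pairs with more common neurons contribute $O(N^{-2})$. Thus $\operatorname{Var}q^\circ=o(\eta^2)$, which completes (a).

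*Two-synapse motifs.* Let $\mathbf 1$ be the constant vector of unit length. The convergent and divergent strengths are $\|\mathbf x\mathbf 1\|^2$ and $\|\mathbf x^{\mathsf T}\mathbf 1\|^2$. The chain strength is at most their geometric mean in absolute value. We have

$$E\|\mathbf x^\circ\mathbf 1\|^2\le|G|_\infty^2+C/N,$$

and the same holds for the transpose. By (12), all three strengths are $O\big(\eta^{-\nu}(\eta^2+\delta^2)\big)$ in probability. This gives (b). ∎

### Triangles for the exponential window

Put $\beta_\pm=1/\tau_\pm$, and write

$$\Sigma=\beta_++\beta_-,\qquad D=\beta_+-\beta_-,\qquad \Pi=\beta_+\beta_- .$$

Then $\kappa=D/\Sigma$ and $1-\kappa^2=4\Pi/\Sigma^2$.

We have $L=F(E_+-E_-)$, where $E_\pm$ are the exponential probability densities on the two half-lines. Their convolutions are

$$E_\pm*E_\pm=\beta_\pm|s|\,E_\pm,\qquad E_+*E_-=(\beta_-E_++\beta_+E_-)/\Sigma .$$

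Direct integration gives

$$m_{11}=\frac{F^2\Sigma}2,\qquad m_{21}=\int(L*L)\,L=\frac{F^3D}4,\qquad m_{30}=(L*L*L)(0)=-\frac{3F^3\Pi D}{\Sigma^2}.$$

Substituting into (2) proves Corollary 2. ∎

### Recovering the window

*Proof of Theorem 3.* Replacing $\tilde L(s)$ by $\rho\tilde L(\rho s)$ multiplies all its moments by $\rho$. We may therefore assume that the two windows have the same $m_{11}$, and hence the same moments for $a+b\ge3$.

Denote their transforms by $\gamma$ and $\tilde\gamma$. Both are holomorphic in a strip around the real axis. Both vanish at zero and tend to zero at infinity.

Push Lebesgue measure forward by each curve, and multiply the result by $|z|^4$. This gives two finite, compactly supported measures on $\mathbb C$ with the same moments. By the Stone–Weierstrass theorem they are equal. The zeros of the transforms are isolated, so

$$|\gamma^{-1}(A)|=|\tilde\gamma^{-1}(A)|\qquad\text{for every Borel set }A\subset\mathbb C.\tag{13}$$

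We next construct a change of frequency relating the curves. Choose a compact interval $I$ on which $\gamma$ is injective. By (13), the set $\tilde\gamma^{-1}(\gamma(I))$ has positive measure, so it contains one of its accumulation points. Near that point, define $h=\gamma^{-1}\circ\tilde\gamma$ using the local holomorphic inverse of $\gamma$ at the corresponding point of $I$. The function $h$ is real on a set of real points with an accumulation point. It is therefore real on a real interval.

Continue $h$ real-analytically to a maximal interval $V$. Then $\tilde\gamma=\gamma\circ h$ on $V$. For a compact interval $I\subset V$, Eq. (13) and simplicity give

$$|I|\le\big|\tilde\gamma^{-1}\big(\gamma(h(I))\big)\big|=\big|\gamma^{-1}\big(\gamma(h(I))\big)\big|=|h(I)|.\tag{14}$$

Thus $|h'|\ge1$, and $h$ is monotone. It cannot have a finite limit at a finite endpoint of $V$, because a local inverse of $\gamma$ would continue it further. At an infinite endpoint it diverges because $|h'|\ge1$. Hence $h$ maps $V$ onto $\mathbb R$.

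Suppose that $V$ has a finite endpoint. Then $\tilde\gamma$ traces an entire tail of $\gamma$ over a bounded interval, so that tail has finite length. The other tail is its complex conjugate, and condition 1 fails. Moreover, $\tilde\gamma$ vanishes both at this endpoint and at $h^{-1}(0)$, so condition 2 fails. Therefore $V=\mathbb R$.

Now $h$ is a bijection of $\mathbb R$, and by simplicity the first inequality in (14) is an equality. So $h(\omega)=\pm\omega+\omega_0$. Both windows are real, which gives

$$\gamma(\omega_0-\omega)=\overline{\gamma(\omega_0+\omega)}=\gamma(-\omega_0-\omega).$$

Thus $\gamma$ has period $2\omega_0$. It is nonzero and tends to zero at infinity, so $\omega_0=0$. Fourier inversion completes the proof. ∎

*Proof of Theorem 4.* The transform of (3) is

$$\hat L(\omega)=\frac{F\Sigma}{D+i(\omega+\Pi/\omega)} .$$

(a) Let $\gamma(\omega)=e^{-i\omega d}\hat L(\omega)$. Its modulus has nonzero derivative except at $0$ and $\pm\sqrt\Pi$. At zero, $\gamma'=\hat L'\neq0$. At $\pm\sqrt\Pi$, we have $\gamma'=-id\gamma\ne0$. So $\gamma'$ never vanishes.

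If $\gamma(\omega')=\gamma(\omega)$ with $\omega'\ne\omega$, comparing moduli shows that $\omega'$ is $-\omega$ or $\pm\Pi/\omega$. As $|\omega|\to\infty$, up to $o(1)$,

$$\omega\gamma(\omega)=-iF\Sigma e^{-i\omega d},\qquad \omega\gamma(-\omega)=iF\Sigma e^{i\omega d},\qquad \omega\gamma(\pm\Pi/\omega)=\mp iF\Sigma .$$

Since $d\ne0$, none of the three resulting analytic equations holds identically on either half-line. Each has only countably many solutions, so the curve is simple. Its speed is asymptotic to $F\Sigma|d|/|\omega|$, so its length is infinite. Theorem 3 applies.

(b) For $z>0$, define

$$\gamma_z(\omega)=\frac{F\Sigma\,\omega}{D\omega+i\sqrt{(\omega^2-z)^2+4\Pi\omega^2}} .$$

Then $\gamma_\Pi=\hat L$, $\gamma_z(0)=0$ and $\gamma_z(-\omega)=\overline{\gamma_z(\omega)}$. The difference $\gamma_z-\gamma_\Pi$ is holomorphic and $O(|\omega|^{-3})$ in a thin strip around the real axis. Shifting the Fourier contour shows that $\gamma_z$ is the transform of an admissible window.

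For $\omega>0$, the value $\gamma_z(\omega)$ is a fixed function of $|s|$, where $s=\omega-z/\omega$. This is Boole's classical substitution. It maps $(0,\infty)$ onto $\mathbb R$, with

$$\frac{d\omega}{ds}=\frac12+\frac{s}{2\sqrt{s^2+4z}} .$$

The second term is odd in $s$. The distribution of $|s|$, and hence every moment, is therefore independent of $z$.

A dilation that preserves $m_{11}$ is trivial, and reversal preserves $|\gamma_z'(0)|=F\Sigma/z$. So the windows are pairwise inequivalent. ∎

### Independent neurons with other statistics or rules

*Proof of Proposition 5.* Substitute $dy=dM+r\,dt$ for both trains. The centered weight is

$$Q=\eta\iint_{[0,S]^2}L(t-s)\,dM(t)\,dM'(s)$$

plus two terms that are linear in $M$ and $M'$. By balance, the integrands of the linear terms decay exponentially away from $0$ and $S$. These terms have $L^2$ norm $O(\eta)$.

Let $L_S$ and $C_S$ be convolution by the window and by the autocovariance, restricted to $[0,S]$. The map $h\mapsto\int h\,dM$ has Gram operator $C_S$. Hence $Q$ is isometric to $\eta\,C_S^{1/2}L_SC_S^{1/2}$. Its operator norm is $O(\eta)$ and its Hilbert–Schmidt norm is $O(\eta\sqrt S)$.

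By (5) and Hölder's inequality, the linear terms change the cycle trace by $O(\eta^kS^{1-1/k})$. The remaining trace is $\eta^k\operatorname{tr}\prod(L_S^\pm C_S)$. As in (9), dominated convergence shows that this trace, divided by $\eta^kS$, tends to the full convolution evaluated at zero. That value is the stated Fourier integral. ∎

*Proof of Proposition 6.* Each update is a monotone contraction of $[0,1]$, so the stationary weight is a function of the past of the two trains. We work on $[0,S]$ with $S=U/\Lambda$. Clipping occurs there with negligible probability, since it requires a trace larger than $1/\eta$.

Put $v=w-w_*$. Let $X_*$ be the unclipped additive process for $L_*$, and let $Y$ be the one for $|L|$. Then

$$dv=dX_*-v(t-)\,dY .$$

The expansion leading to (6) also gives $dY=\Lambda\,dt+d\tilde Z+\eta\,d\tilde B$. Here $\tilde Z$ is a martingale with integrands $\prec\eta$, and $\sup|\tilde B|\prec1$. With $\theta_t=e^{-\Lambda(S-t)}$, variation of constants gives

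$$v(S)=e^{-U}v(0)+\int_0^S\theta\,dX_*-\int_0^S\theta\,v(t-)\,\big(d\tilde Z+\eta\,d\tilde B\big).$$

The total variations of $\theta$ and $\theta v$ on $[0,S]$ are $\prec1$. After integration by parts, the terms containing $\tilde B$, and the term $B$ within $X_*$, are $\prec\eta$.

Using $|v|\le1$, both martingale terms are $\prec\sqrt\eta$. By stationarity, $v(t)\prec\sqrt\eta$ at every time. Inserting this bound shows that the integral against $\tilde Z$ is $\prec\eta$. As in Lemma 8, we conclude that

$$v(S)-Q_S[\theta]\prec\eta,$$

where $Q_S$ uses the window $L_*$.

Lemma 7 and (5) give $|Q_S[\theta]|_k=O(\eta^{1-1/k})$, and the remainder is of smaller order. Evaluating the trace as in (9) yields

$$q=\frac{(\eta r)^k}{k\Lambda}\big(m_{ab}(L_*)+o(1)\big),\qquad \operatorname{Var}w=\frac{(\eta r)^2}{2\Lambda}\big(m_{11}(L_*)+o(1)\big).$$

Dividing gives the result. ∎
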